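# Recurrent Neural Networks and Bayesian Filtering without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a fixed ReLU recurrent network can approximate the Bayesian filter of a finite-state signal for all time, and how large it must be. For finite observation alphabets we show that no assumption on the model is needed. A network of size $O(M+\log(1/\epsilon))$, where $M$ counts the nonzero model parameters, has error at most $\epsilon$ at every time, for every prior and every control policy. Its recurrent part propagates the posterior exactly. We then classify all sensors with bounded, compactly supported densities. Time-uniform approximation is possible for every finite-state signal if and only if mutually singular densities can be separated by polyhedra. The size can be bounded in terms of the number of states and the accuracy alone if and only if the likelihood ratios are constant on finitely many polyhedra. In particular, exponential ergodicity of the signal does not imply approximability.

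## 1 INTRODUCTION

The Bayesian filter is the conditional law of a hidden signal $X_t$ given observations $Y_1,\dots,Y_t$. It obeys a nonlinear recursion, and in applications it runs indefinitely. A recurrent neural network (RNN) used in its place should therefore have an error that stays small for all time.

Bishop and Bonilla (2023) study this requirement. Their time-uniform theorem assumes stationary observations and an exponentially contracting filter, which damps the error made at each step. They suggest that exponential ergodicity of the signal should suffice in general. Some forgetting may seem unavoidable, because Bayes' rule contains a division and a ReLU network is piecewise affine. We show that, for finite-state signals, the geometry of the sensor decides the question.

**Summary of contributions**: Firstly: For every hidden Markov model or partially observed decision process with finitely many states and symbols, we construct an RNN that makes no recursion error at all (Theorem 1). Its size is the cost of one step of the forward algorithm plus $O(\log(1/\epsilon))$, and the logarithm is optimal. Secondly: For observation densities we give two conditions on the sensor, one for approximability and one for a size bound independent of the dynamics. Both are necessary and sufficient when the densities are bounded and compactly supported (Theorem 2). Thirdly: We deduce that no such size bound exists in Gaussian noise, even for six states. We also exhibit a four-state signal that mixes in two steps and whose filter no RNN can follow.

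**Background and related work in filtering**: Time-uniform approximation is classically derived from filter stability (Del Moral and Guionnet, 2001). Bishop (2022) and Bishop and Bonilla (2023) carry this method to RNNs. Feng and Meng (2026) use it to round the filter when the transition matrix is positive. Stability holds for ergodic signals with positive observation densities (van Handel, 2009), and can fail without positivity (Kaijser, 1975).

Exact recurrent constructions are known for deterministic transitions (Hu et al., 2024; Zhao et al., 2026). Svete et al. (2024) show that a ReLU network can carry the *unnormalised* forward vector of any probabilistic automaton, and we use their masking device. That vector typically decays exponentially. Their exact results normalise it with an output function that is not a ReLU network, and their approximate result concerns a distribution on finite strings. Siems et al. (2026) identify this decay as the obstacle to belief tracking by linear recurrences. The new step in Theorem 1 is an exact, continuous, piecewise-affine renormalisation. Other borrowed ideas are credited where they are used.

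## 2 FINITE-STATE BAYESIAN FILTERING

Let $(X_t)_{t\ge0}$ be a Markov chain on $\mathbb X=\{1,\dots,n\}$ with transition matrix $\mathsf K$ and initial law $\mu$. Given the signal, the observations $Y_1,Y_2,\dots$ are independent and $Y_t$ has density $g(X_t,\cdot)$. Write $\mathbf P^\mu$ for the joint law, and $\mathbf P^x$ when $\mu=\delta_x$. For a function $\rho:\mathbb X\to[0,1]$, regarded as part of the model, the target is
$$\pi_t^\mu(\rho)=\mathbf E^\mu[\rho(X_t)\mid Y_{1:t}].$$

### 2.1 Finite Alphabets and Controls

In a *finite model*, $Y_t$ takes $m$ values, each emitted by some state. Here we also allow controls $U_t$ from a finite set, with $X_t\sim\mathsf K_{U_t}(X_{t-1},\cdot)$. A *policy* chooses $U_t$ from past controls, past observations and independent randomness. The filter then conditions on $U_{1:t}$ as well. With $|\cdot|$ the $\ell^1$ norm, Bayes' rule gives
$$\pi^\mu_t=\frac{q_t}{|q_t|},\qquad q_t=A_{U_t,Y_t}\,q_{t-1},\qquad q_0=\mu,\qquad A_{u,y}=\operatorname{diag}(g(\cdot,y))\,\mathsf K_u^\top. \tag{2.1}$$
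The ratio $|q_t|/|q_{t-1}|$ is the predictive probability of the symbol observed at time $t$. Let $M$ be the total number of nonzero entries in $g$ and the matrices $\mathsf K_u$.

### 2.2 Sensors with Densities

A *sensor* is a finite family $\mathcal G$ of bounded probability densities on $\mathbb R^d$ with finite second moments. A *model over* $\mathcal G$ is an uncontrolled model with $g(x,\cdot)\in\mathcal G$ for every $x$.

An *arrangement* is a finite, possibly empty, set of hyperplanes. Its *cells* are the components of the complement of their union. A density *charges* a set if it gives that set positive mass. For $B\subseteq\mathbb R^d$, consider two conditions.

**Condition S on $B$ (separation).** There is an arrangement such that, for every cell $C$, no two mutually singular members of $\mathcal G$ both charge $C\cap B$.

**Condition Q on $B$ (quantisation).** There is an arrangement such that, for every cell $C$, the members of $\mathcal G$ are scalar multiples of one function almost everywhere on $C\cap B$.

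If $B$ is not mentioned, it is $\mathbb R^d$. Condition Q says that the cell containing $Y_t$ is a sufficient statistic. It implies Condition S with the same arrangement.

## 3 RNN-BASED STATE ESTIMATORS

We use the architecture of Bishop and Bonilla (2023), with $\sigma=\max\{0,\cdot\}$ and exact real arithmetic:
$$\mathbf s_t^{(l)}=\sigma\Big(\mathbf W_{(l,l-1)}\mathbf s_t^{(l-1)}+\mathbf b_{(l)}+\sum_{k\ge l}\mathbf W_{(l,k)}\mathbf s_{t-1}^{(k)}\Big). \tag{3.1}$$
The input $\mathbf s_t^{(0)}$ is $Y_t$, or the one-hot codes of $U_t$ and $Y_t$ in a finite model. The output $\widehat\rho_t$ is an affine function of the last hidden layer. The stacked hidden state is $\mathbf s_t$, and $\mathbf s_0$ is deterministic.

The *size* of a network is its number of hidden units plus its number of nonzero parameters. Its *time-uniform error* is
$$\sup_{t\ge1}\ \mathbf E^\mu\big[|\pi_t^\mu(\rho)-\widehat\rho_t|^2\big]^{1/2}.$$
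The constant output $1/2$ always has error at most $1/2$.

Compositions of affine maps, minima and maxima are feedforward networks. A recursion whose update and output are feedforward networks has the form (3.1). We often use the *gate*
$$\sigma\big(v-B(1-w)\big),\qquad v\le B,\quad B>0,\quad w\in[0,1]. \tag{3.2}$$
It is at most $\sigma(v)$, equals $\sigma(v)$ when $w=1$, and vanishes when $w=0$. Thus a binary flag can select, hold or reset a bounded quantity. Integer counters that saturate or cycle have constant size, whatever their range.

Two known results are also needed. Feedforward networks are dense in $L^1$ of any finite measure on a Euclidean space (Hornik, 1991). Multiplication on $[0,1]^2$ can be approximated within $\delta$ with constant width and depth $O(\log(1/\delta))$ (Yarotsky, 2017).

## 4 APPROXIMATION THEOREMS

### 4.1 An Exact Propagation Theorem

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every finite model and every $\epsilon\in(0,1/2]$, there is an RNN of size at most*
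$$C\big(M+\log(1/\epsilon)\big),$$
*initialised at an affine function of the prior, whose time-uniform error is at most $\epsilon$ for every prior and every policy.*

*The recurrent part has depth at most $C$ and does not depend on $\epsilon$ or $\rho$. It feeds back $2n+4$ bounded numbers, which determine $\pi_t^\mu$ exactly. If every entry of $g$ is positive, the network can be chosen so that $|\pi_t^\mu(\rho)-\widehat\rho_t|\le\epsilon$ for every input sequence and every $t$.*

As in floating-point arithmetic, we rescale $q_t$ by powers of a fixed number. The choice of power is discontinuous, so we keep two copies whose rescalings occur at different magnitudes. At least one copy is always valid. Similar redundancy is used in metastability-containing circuits (Friedrichs et al., 2018).

*Proof.* Fix $\lambda\ge16m$. For later use, we allow any initial vector $q_0\ge0$ with $0<|q_0|\le1$.

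*Step 1: a lagging normaliser.* On the cone $\mathcal C=\{z=(a,q):a>0,\ q\ge0,\ |q|\le a\}$ define
$$F_{u,y}(a,q)=\big(\max\{a/\lambda,\ |A_{u,y}q|\},\ A_{u,y}q\big).$$
This map preserves $\mathcal C$ and is positively homogeneous. It multiplies the first coordinate by a factor in $[1/\lambda,1]$. Let $z_0=(1,q_0)$ and $z_t=(a_t,q_t)=F_{U_t,Y_t}(z_{t-1})$.

The lag $D_t=a_t/|q_t|$ satisfies a multiplicative Lindley recursion,
$$D_t=\max\{1,\ D_{t-1}/(\lambda p_t)\},\qquad p_t=|q_t|/|q_{t-1}|.$$
Given the observed past and $U_t$, the mean of $p_t^{-1/2}$ is the sum of the square roots of $m$ probabilities, which is at most $\sqrt m$. Hence $\mathbf E D_t^{1/2}\le1+\frac14\mathbf E D_{t-1}^{1/2}$. Under any policy, therefore,
$$\sup_t\mathbf E D_t^{1/2}\le 2D_0^{1/2}. \tag{4.1}$$

*Step 2: a code that is periodic in scale.* Define
$$w(a)=\sigma\big(\min\{2a-1,\ 1,\ 2-a/\lambda\}\big),\qquad c(a)=\sigma\big(\min\{4a-1,\ 4\lambda-a\}\big).$$
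Then $w=1$ on $[1,\lambda]$, and $w>0$ exactly on $(1/2,2\lambda)$. On the latter interval $c(a)\ge a$. Also $c\le4\lambda$, and $c$ vanishes outside $(1/4,4\lambda)$.

For $z=(a,q)$ let $G(z)=(w(a),\min\{z,c(a)\})$, with the minimum taken in each coordinate. For $z\in\mathcal C$ and $j\in\{0,1\}$ put
$$E_j(z)=\sum_{k\in\mathbb Z,\ k\equiv j\ (\mathrm{mod}\ 2)}G(\lambda^kz)=:(w_j,r_j),\qquad E=(E_0,E_1)\in\mathbb R^{2n+4}.$$
Since $\lambda\ge16$, at most one $k$ of each parity has $\lambda^ka\in(1/4,4\lambda)$. Each sum thus has at most one nonzero term. Every coordinate of $z$ is at most $a$, and some $\lambda^ka$ lies in $[1,\lambda]$. It follows that:

- (E1) $E(\lambda^2z)=E(z)$.
- (E2) $E(z)\ge0$ and $\max\{w_0,w_1\}=1$.
- (E3) If $w_j>0$, then $r_j=\lambda^kz$ for some $k\equiv j$ with $\lambda^ka\in(1/2,2\lambda)$.

The initial code $E(z_0)=(1,z_0,1,\lambda z_0)$ is affine in $q_0$.

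*Step 3: the exact update.* On $\mathcal C\cap\{a\le2\lambda\}$, the map $(z,u,y)\mapsto F_{u,y}(z)$ agrees with a network $\widehat F$ of constant depth and size $O(M)$. Indeed, form every $\mathsf K_u^\top q$ and select one by (3.2). Then multiply by every $g(\cdot,y)$, omitting zero entries, and select again. Finally take the maximum.

Let $\overline E$ be $E$ with the sums restricted to $-1\le k\le3$. It is a network of constant depth and size $O(n)$. It agrees with $E$ on $\mathcal C\cap\{1/(2\lambda^2)<a<2\lambda\}$, and its coordinates are at most $4\lambda$ on all of $\mathbb R^{n+1}$. For $e=(w_0,r_0,w_1,r_1)$ define, coordinatewise,
$$H(e,u,y)=\max_{j=0,1}\ \sigma\Big(\overline E\big(\widehat F(\lambda^{-j}r_j,u,y)\big)-4\lambda(1-w_j)\Big).$$
We claim that
$$H(E(z),u,y)=E(F_{u,y}(z))\qquad\text{for all }z\in\mathcal C. \tag{4.2}$$

If $w_j=0$, the $j$-th term vanishes. If $w_j>0$, then by (E3) the vector $\lambda^{-j}r_j$ is $z$ times an even power of $\lambda$, with first coordinate in $(1/(2\lambda),2\lambda)$. So $\widehat F$ and $\overline E$ are both evaluated where they are exact. Homogeneity and (E1) give
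$$\overline E\big(\widehat F(\lambda^{-j}r_j,u,y)\big)=E(F_{u,y}(z)).$$
The $j$-th term is therefore at most $E(F_{u,y}(z))$, with equality when $w_j=1$. Now (E2) proves (4.2). The recursion $e_t=H(e_{t-1},U_t,Y_t)$ thus gives $e_t=E(z_t)$ for all $t$.

*Step 4: division.* We construct a network $\mathrm{Div}:\mathbb R^2\to[0,1]$ of constant width and depth $O(J)$ such that
$$\Big|\mathrm{Div}(b,s)-\frac bs\Big|\le2^{-J}\Big(1+\frac4{3s}\Big),\qquad 0\le b\le s,\quad s>0. \tag{4.3}$$
Like Yarotsky's multiplier, it iterates the tent map. Put $s'=2^Js$, $b_0=2^Jb$, $\alpha_0=0$, $\beta_0=1$, and
$$h_i=\sigma(2b_i-s'),\qquad b_{i+1}=s'-|2b_i-s'|,$$
$$\alpha_{i+1}=\alpha_i+\max\{-h_i,\min\{\beta_i-\alpha_i,h_i\}\},\qquad \beta_{i+1}=(\alpha_i+\beta_i)/2.$$
The output is $\beta_J$. For any input, $\alpha_{i+1}$ lies between $\alpha_i$ and $\beta_i$. Hence $\alpha_i,\beta_i\in[0,1]$ and $|\beta_i-\alpha_i|\le2^{-i}$.

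Now let $0\le b\le s$ with $s>0$. Put $x_i=b_i/s'\in[0,1]$ and $\xi_i=\alpha_i+(\beta_i-\alpha_i)x_i$, so that $\xi_0=b/s$. If $x_i\le1/2$, then $\xi_{i+1}=\xi_i$. Otherwise
$$\xi_{i+1}-\xi_i=(\alpha_{i+1}-\beta_i)(2x_i-1),$$
which vanishes unless $s'(2x_i-1)<2^{-i}$. In all cases $|\xi_{i+1}-\xi_i|\le4^{-i}/s'$. Together with $|\beta_J-\xi_J|\le2^{-J}$, this proves (4.3).

*Step 5: the output.* Write $r_j=(a^{(j)},q^{(j)})$ for the registers in $e_t$, and set
$$\widehat\rho_t=\max_{j=0,1}\ \sigma\Big(\mathrm{Div}\big(\langle\rho,q^{(j)}\rangle,\ |q^{(j)}|\big)-(1-w_j)\Big).$$
If $w_j>0$, then (E3) shows that the ratio being approximated is $\pi_t(\rho)$, and that $|q^{(j)}|>1/(2D_t)$. By (4.3), (3.2) and (E2),
$$|\pi_t(\rho)-\widehat\rho_t|\le\min\{1,\ 2^{2-J}D_t\}. \tag{4.4}$$
Since $x^2\le x^{1/2}$ on $[0,1]$, (4.1) yields
$$\sup_t\mathbf E|\pi_t(\rho)-\widehat\rho_t|^2\le2^{2-J/2}D_0^{1/2}. \tag{4.5}$$
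For $q_0=\mu$ we have $D_0=1$, and we take $J=\lceil4\log_2(2/\epsilon)\rceil$. If $g>0$, also take $\lambda\ge1/\min g$. Then $D_t\equiv1$, and (4.4) gives the bound for every sequence. ∎

**Proposition 1.** *There is a two-state, two-symbol model for which any network with the guarantee in the first paragraph of Theorem 1 has at least $\frac12\log_2(1/\epsilon)-3$ hidden units.*

*Proof.* Take a constant signal with prior $(x,1-x)$ and $\rho=1_{\{1\}}$. Let the two states emit the first symbol with probabilities $2/3$ and $1/3$. This symbol occurs at time $1$ with probability at least $1/3$, and then $\pi_1(\rho)=2x/(1+x)$. On this input, $\widehat\rho_1$ must be within $\sqrt3\,\epsilon$ of that function for all $x$.

With $N$ units, $\widehat\rho_1$ is affine in $x$ on some interval of length at least $2^{-N}$. The target has second derivative at most $-1/2$, so the error there reaches $4^{-N}/32$. ∎

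### 4.2 Observation Densities and a Classification of Sensors

**Theorem 2.** *Let $\mathcal G$ be a sensor and $\epsilon\in(0,1/2)$.*

*(a) If Condition S holds, every model over $\mathcal G$ admits an RNN with time-uniform error at most $\epsilon$.*

*(b) If Condition Q holds, its size can be taken at most $C_{\mathcal G}\,(n^3+n\log(1/\epsilon))$, where $C_{\mathcal G}$ depends only on the sensor.*

*(c) Suppose Condition Q fails on some cube. For every $N$ there is a six-state model over $\mathcal G$, with strictly positive transition matrix, on which every RNN with at most $N$ hidden units has time-uniform error greater than $\epsilon$.*

*(d) Suppose Condition S fails on some cube. There is a four-state model over $\mathcal G$, with i.i.d. observations and identical rows in $\mathsf K^2$, on which every RNN satisfies*
$$\mathbf E^\mu|\pi_t^\mu(\rho)-\widehat\rho_t|^2\ge\tfrac14\big(1-r^{2\lfloor t/(N+1)\rfloor}\big).$$
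*Here $N$ is the number of hidden units, and $r<1$ depends only on $N$ and $\mathcal G$.*

For compactly supported densities, one cube contains all the supports. We obtain a complete classification.

**Corollary 1.** *For a compactly supported sensor, every finite-state filter is time-uniformly approximable if and only if Condition S holds. The required size is bounded over all $n$-state models, for each $n$ and $\epsilon$, if and only if Condition Q holds.*

### 4.3 Sufficiency: Tracking What the Filter Does Not Forget

Call two states *linked* if they are the endpoints of positive-probability paths $x_0,x_1,\dots,x_k$ and $x_0,x_1',\dots,x_k'$ from one recurrent state, with $g(x_i,\cdot)$ and $g(x_i',\cdot)$ not mutually singular for any $i\ge1$. A nonempty set is linked if all its pairs are.

Let $p_l^\nu$ be the density of $Y_{1:l}$ under $\mathbf P^\nu$. Write $\pi_l^\nu(\rho)=f_l^\nu(Y_{1:l})$, with value $0$ where this is undefined. A set $S$ used as a superscript denotes the uniform prior on $S$.

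The next lemma says that the filter is always stable within a linked set. Its use of monotone moments goes back to Kunita (1971); compare also van Handel (2009).

**Lemma 1.** *If $S$ is linked and $x\in S$, then $\mathbf E^x|f_l^x(Y_{1:l})-f_l^S(Y_{1:l})|\to0$ as $l\to\infty$.*

*Proof.* Let $\eta$ be an invariant law charging every recurrent state, and let $V_l=\mathbf E^\eta[f_l^{X_0}(Y_{1:l})^2]$. Fix $k$ and put
$$\Delta_l=f_l^{X_k}(Y_{k+1:k+l})-f_{k+l}^{X_0}(Y_{1:k+l}).$$
The two terms are the conditional means of $\rho(X_{k+l})$ given $(X_{0:k},Y_{1:k+l})$ and given $(X_0,Y_{1:k+l})$. Orthogonality and stationarity give $\mathbf E^\eta\Delta_l^2=V_l-V_{k+l}$. So $V_l$ decreases to a limit, and $\mathbf E^{x_0}|\Delta_l|\to0$ for every recurrent $x_0$.

Let $x,x'$ be linked through $x_0$ in $k$ steps. Let $\alpha(y)$ be the minimum of the densities of $\mathbf P^{x_0}(Y_{1:k}\in dy,X_k=x)$ and $\mathbf P^{x_0}(Y_{1:k}\in dy,X_k=x')$. The linking paths show that $\int\alpha>0$. Define
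$$d_l(x,x')=\int\min\{p_l^x,p_l^{x'}\}\,|f_l^x-f_l^{x'}|.$$
The triangle inequality through $f_{k+l}^{x_0}$ gives $d_l(x,x')\int\alpha\le2\mathbf E^{x_0}|\Delta_l|\to0$.

Finally, $f_l^S$ is the average of the $f_l^{x'}$, $x'\in S$, with weights proportional to $p_l^{x'}$. Since $p_l^xp_l^{x'}/\sum_{x''\in S}p_l^{x''}\le\min\{p_l^x,p_l^{x'}\}$, the expectation in the lemma is at most $\sum_{x'\in S}d_l(x,x')$. ∎

*Proof of Theorem 2(a) and (b).* We clip all outputs to $[0,1]$. It then suffices to bound the mean absolute error by an absolute multiple of a given $\delta>0$, and to take $\delta$ of order $\epsilon^2$.

*Step 1: three time scales.* Choose $k_0$ so that $X_{k_0}$ is recurrent with probability at least $1-\delta$. Let $\omega_t(x)=\mathbf P^\mu(X_{k_0}=x\mid Y_{1:t})$. By martingale convergence, choose $k_1>k_0$ such that
$$\mathbf E^\mu|\omega_t-\omega_{k_1}|\le\delta\qquad\text{for all }t\ge k_1.$$
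Choose $l\ge1$ so that the finitely many expectations in Lemma 1 are at most $\delta$ at all lengths $\ge l$. Put $k_2=k_1+l$.

*Step 2: tracking a linked set.* Take the arrangement from the assumed condition. Let $\psi(y)$ be the distance from $y$ to its hyperplanes, capped at $1$. For each cell $C$, the function $\varphi_C=\psi1_C$ is a network: it is the positive part of the minimum of $1$ and the suitably signed distances. Let $\varphi_x$ be the sum of $\varphi_C$ over the cells charged by $g(x,\cdot)$.

Bounded densities and finite second moments give $\mathbf P(\psi(Y_t)<h)=O(hR^{d-1}+R^{-2})$ for $h\le1\le R$. Optimising over $R$, we have, uniformly in $t$,
$$\mathbf P(\psi(Y_t)<h)=O(h^{2/(d+1)}). \tag{4.6}$$

For each state $x$, hold $b_t^x=1_{\{x\}}$ until time $k_0$, and afterwards set
$$b_t^x(x'')=\min\Big\{\varphi_{x''}(Y_t),\ 2\sum_{x':\,\mathsf K(x',x'')>0}b_{t-1}^x(x')\Big\}.$$
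Let $S_t^x$ be the support of $b_t^x$. It consists of the endpoints of positive-probability paths from $x$ along which every $\varphi_{x_s}(Y_s)$ is positive. By Condition S, it is linked or empty when $x$ is recurrent. Almost surely $X_t\in S_t^{X_{k_0}}$ for all $t\ge k_0$.

By induction, for $t>k_0$ every positive entry of $b_t^x$ is at least $\min_{0\le j<t-k_0}2^j\psi(Y_{t-j})$. Summing (4.6) over $j$, we find that $\min\{1,b_t^x/h\}$ is the indicator of $S_t^x$ for all $x$, except with probability $O(h^{2/(d+1)})$. Likewise $\min\{1,\varphi_C(Y_t)/h\}$ gives the one-hot code of the cell. These bounds are uniform in $t$. Decreasing $h$ changes the weights but not the size.

*Step 3: a formula for the filter.* For $t\ge k_2$ and a deterministic $\tau\in[k_0,t-l]$, put $\widetilde f_t^x=f_{t-\tau}^{S_\tau^x}(Y_{\tau+1:t})$. We claim that
$$\mathbf E^\mu\Big|\pi_t^\mu(\rho)-\sum_x\omega_{k_1}(x)\widetilde f_t^x\Big|\le3\delta. \tag{4.7}$$
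Indeed, $\pi_t^\mu(\rho)$ and $\sum_x\omega_t(x)\widetilde f_t^x$ are the conditional means, given $Y_{1:t}$, of $f_{t-\tau}^{X_\tau}(Y_{\tau+1:t})$ and $\widetilde f_t^{X_{k_0}}$. By Jensen's inequality, their mean distance is at most
$$\mathbf E^\mu\big|f_{t-\tau}^{X_\tau}(Y_{\tau+1:t})-\widetilde f_t^{X_{k_0}}\big|.$$
Transient values of $X_{k_0}$ contribute at most $\delta$. For recurrent values, condition on everything up to time $\tau$ and apply Lemma 1, which contributes at most $\delta$. Replacing $\omega_t$ by $\omega_{k_1}$ costs another $\delta$.

*Step 4: part (a).* Take $\tau=t-l$. The network stores the counter $\min\{t,k_2\}$, the first $k_2$ observations, the last $l$ observations, and the indicators from Step 2 delayed by $l$ steps. Observations are clipped to a large cube before storage. With the cube large and $h$ small, the stored vector equals its unclipped, exact version with probability at least $1-\delta$ at each time.

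One bounded measurable function of the exact vector gives $\pi_t^\mu(\rho)$ for $t<k_2$ and the sum in (4.7) for $t\ge k_2$. The laws of the exact vector are all bounded above by one finite measure. For large $t$, use a product of copies of $\sum_{g\in\mathcal G}g$ and counting measures, and then add the finitely many remaining laws. Approximating the function within $\delta$ in $L^1$ of this measure proves (a).

*Step 5: part (b).* Under Condition Q, all the filters above coincide with those of the finite model that observes the cell. We implement (4.7) with copies of the network of Theorem 1. Assume first that all indicators are exact.

For each $x$, run two copies, restarted alternately at the times $\tau=k_0,k_0+l,k_0+2l,\dots$ from $q_0=1_{S_\tau^x}/n$. Restarting is possible by (3.2), because the initial code is affine in $q_0$ and $H$ stays in $[0,4\lambda]$ even on inexact inputs. At time $t$, use the copy with $l\le t-\tau<2l$, and call its output $\widehat f_t^x$.

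For $S=S_\tau^{X_{k_0}}$ we have $D_0\le n$ and $p^{X_\tau}\le np^S$. Thus (4.5) gives
$$\mathbf E^\mu\sum_x\omega_t(x)|\widehat f_t^x-\widetilde f_t^x|=\mathbf E^\mu\big|\widehat f_t^{X_{k_0}}-\widetilde f_t^{X_{k_0}}\big|\le\delta$$
with $J=O(\log(n/\delta))$. Using $\omega_{k_1}$ in place of $\omega_t$ again costs $\delta$.

One further copy filters the chain $(X_{\min\{t,k_0\}},X_t)$, with the flag $1\{t\le k_0\}$ as its control. This model has $O(n^3)$ nonzero parameters. With $n+1$ output maps, it supplies $\pi_t^\mu(\rho)$ for $t<k_2$, and each $\omega_{k_1}(x)$ with mean error at most $\delta/n$. Hold the latter values from time $k_1$ on, and compute each product in (4.7) within $\delta/n$.

The total size is at most $C_{\mathcal G}(n^3+n\log(1/\epsilon))$, since $k_0,k_1,l$ enter only through counters. The output at any time depends on at most $k_2+2l$ cell codes and on the indicators at one restart. For small $h$, all of these are exact with probability at least $1-\delta$. This proves (b). ∎

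### 4.4 Necessity: Information Lost by a Finite Network

Fix $N\ge1$, and let $k=N+1$ and $N'=Nk2^{Nk}$. A *summary* is a map on $(\mathbb R^d)^k$ of the form
$$\Phi(y)=\big(\varsigma(y),\,A_{\varsigma(y)}y\big),\qquad \varsigma(y)=\big(1\{\langle\nu_i,y\rangle>c_i\}\big)_{i\le N'}.$$
Here the $\nu_i$ are unit vectors, $c_i\in[-\infty,\infty]$, and each $A_\varsigma$ is an $N\times dk$ matrix with orthonormal rows.

Consider an RNN with at most $N$ hidden units, started from any fixed state. Its state after $k$ inputs is almost everywhere a function of a summary. To see this, freeze each of the at most $2^{Nk}$ activation patterns in turn, and collect the resulting affine pre-activations. On each cell of their arrangement the actual pattern is constant, so the final state is affine of rank at most $N$.

Let $P$ be a law on $\mathbb R^d$ with density $p$, and let $L$ be bounded and measurable. Put $L^\otimes(y)=\prod_{i=1}^kL(y_i)$. Call $L$ *compressible* if $L^\otimes$ is $P^k$-almost surely a function of some summary. For $b>1$, define under $P^k$
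$$r_b(L)=\sup_\Phi\big\|\mathbf E[L^\otimes\mid\Phi]\big\|_b.$$

**Lemma 2.** *If $L$ is not compressible, then $r_b(L)<\|L\|_b^k$.*

*Proof.* The parameters of summaries form a compact set. For integrable $F$, the density $\Phi_*F$ of its image is $L^1$-continuous in these parameters. For the hyperplanes this follows from dominated convergence. For the matrices, if $A_j\to A$, then $A_j=AO_j$ with orthogonal $O_j\to I$, and rotations act continuously on $L^1$.

Put $u=\Phi_*(L^\otimes p^{\otimes k})$ and $v=\Phi_*p^{\otimes k}$. Then $\|\mathbf E[L^\otimes\mid\Phi]\|_b^b=\int|u|^bv^{1-b}$. The integrand is Lipschitz on the cone $|u|\le\|L\|_\infty^kv$. So the supremum is attained, and the strict form of Jensen's inequality applies. ∎

**Lemma 3.** *Let $L$ be compressible and nowhere zero.*

*(i) If $L$ is bounded below by a positive constant, every set of positive $P$-measure has a subset of positive $P$-measure on which $\log L$ is affine.*

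*(ii) If $L$ takes countably many values $P$-a.e., then for every cube there is an arrangement such that $L$ is $P$-a.e. constant on each cell within that cube.*

*Proof.* Let $\Omega=\{p>0\}$. In this proof, measure means Lebesgue measure. Let $C$ be an open cell of a compressing summary, and split its matrix into $N\times d$ blocks $A_1,\dots,A_k$. Since $k>N$, for some $i$ the range of $A_i$ lies in the sum of the ranges of $A_1,\dots,A_{i-1}$. So there are linear maps $B_j$ such that
$$\bar v=(B_1v,\dots,B_{i-1}v,v,0,\dots,0)$$
lies in the kernel for every $v\in\mathbb R^d$. For each $v$, therefore,
$$L^\otimes(y+\bar v)=L^\otimes(y)\quad\text{for a.e. }y\text{ with }y,\ y+\bar v\in C\cap\Omega^k. \tag{4.8}$$
We also use that finitely many sufficiently small translates of a set of positive measure intersect in positive measure.

(i) Let $Z\subseteq\Omega$ have positive measure. Some cell contains a product of sets $Z_j\subseteq Z$ of positive measure. For small $v$, apply (4.8) on $\prod_j\big(Z_j\cap(Z_j-\bar v_j)\big)$. By Fubini's theorem, $\log L(y+v)-\log L(y)$ equals a constant $\Theta(v)$ for a.e. $y\in Z_i\cap(Z_i-v)$.

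Intersecting three translates gives $\Theta(v+v')=\Theta(v)+\Theta(v')$ for small $v,v'$. Being bounded, $\Theta$ is linear near $0$; extend it linearly. By Fubini's theorem again, $\log L-\Theta$ is a.e. constant on any subset of $Z_i$ of sufficiently small diameter.

(ii) By compactness, it suffices to prove the claim near each point, which we translate to $0$. Split the normals of the summary into their $k$ blocks. Let $\Gamma\subseteq\mathbb R^d$ be a cell of the arrangement through $0$ whose normals are all the nonzero blocks. We show that $L$ is $P$-a.e. constant on $\Gamma$ near $0$.

Suppose compact sets $Z_1,\dots,Z_k\subset\Gamma$ are chosen in order, each sufficiently close to $0$ given the earlier ones. Then their product lies in a cell $C$ that depends only on $\Gamma$. Indeed, a hyperplane with nonzero offset avoids a neighbourhood of $0$. For a hyperplane through $0$, the first nonzero block of its normal determines the side. Take $i$ and the $B_j$ for this cell $C$.

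Assume that $L$ is not $P$-a.e. constant on $\Gamma$ in any neighbourhood of $0$. Choose such compact sets inside $\Gamma\cap\Omega$, all of positive measure, as follows.

- For $j<i$, let $L$ be constant on $Z_j$.
- Let $Z_i=Z\cup Z'$, where $Z,Z'$ have positive measure and $L$ takes different constant values on them. Take them so close to $0$ that $Z_j\cap(Z_j-B_jv)$ has positive measure for all $j<i$ and $v\in Z'-Z$.
- For $j>i$, impose nothing further.

By Fubini's theorem, $Z\cap(Z'-v)$ has positive measure for some $v$. On a set of positive measure, the shift $\bar v$ then stays in $C\cap\Omega^k$ and changes exactly one factor of $L^\otimes$. This contradicts (4.8). ∎

Now feed i.i.d. observations of law $P$ to an RNN with at most $N$ hidden units, in blocks of length $k$. Let $\mathcal F_j$ be generated by $\mathbf s_k,\mathbf s_{2k},\dots,\mathbf s_{jk}$. Let $W$ be a bounded function of the first $j-1$ blocks, and $V$ a bounded function of block $j$. Conditioning first on $\mathcal F_{j-1}$ and block $j$ gives
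$$\mathbf E[WV\mid\mathcal F_j]=\mathbf E[W\mid\mathcal F_{j-1}]\ \mathbf E[V\mid\mathcal F_j]. \tag{4.9}$$
Given $\mathcal F_{j-1}$, the new state is a function of a summary of block $j$. Writing $L_j^\otimes$ for $L^\otimes$ evaluated on that block, we get
$$\mathbf E\Big[\big|\mathbf E[L_j^\otimes\mid\mathcal F_j]\big|^b\ \Big|\ \mathcal F_{j-1}\Big]\le r_b(L)^b. \tag{4.10}$$

Finally, if either condition fails on a cube, it fails there for some pair of densities. Otherwise we could combine the arrangements of all pairs.

*Proof of Theorem 2(d).* Let $g_+,g_-$ be a singular pair for which Condition S fails on a cube. Put $p=(g_++g_-)/2$, and choose $\chi:\mathbb R^d\to\{\pm1\}$ equal to $\pm1$ almost surely under $g_\pm$. By Lemma 3(ii), $\chi$ is not compressible for any $N$. By Lemma 2, $r=r_2(\chi)<1$.

Let $Z_0=1$, and let $Z_1,Z_2,\dots$ be independent fair signs. Take $X_0=(1,1)$ and $X_t=(Z_{t-1},Z_t)$, with observation density $g_{Z_{t-1}Z_t}$ and $\rho(X_t)=(1+Z_t)/2$. This is a model of the type used by Kaijser (1975). The observations are i.i.d. with density $p$. Since $Z_t=\prod_{s\le t}\chi(Y_s)$, we have $\pi_t(\rho)=\rho(X_t)$.

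By (4.9) and (4.10), $\|\mathbf E[Z_{jk}\mid\mathcal F_j]\|_2\le r^j$. Let $j=\lfloor t/k\rfloor$. The output $\widehat\rho_t$ is determined by $\mathcal F_j$ and $Y_{jk+1:t}$. Given these, the conditional mean of $Z_t$ is $\pm\mathbf E[Z_{jk}\mid\mathcal F_j]$. The mean-square error is therefore at least $(1-r^{2j})/4$. ∎

For part (c), we amplify a small loss of information by asking whether rare bursts ever occur. The sensitivity of the detection exponent is familiar from sparse testing (Donoho and Jin, 2004) and from random matrix products (Derrida and Hilhorst, 1983).

*Proof of Theorem 2(c).*

*Step 1: an incompressible likelihood ratio.* Let Condition Q fail on a cube for $g_1,g_2$. Put $p=(g_1+g_2)/2$ and
$$L=\frac{2g_1+g_2}{3p}\in[2/3,\,4/3],$$
with $L=1$ where $p=0$. Exchanging $g_1$ and $g_2$ replaces $L$ by $2-L$.

Suppose both are compressible. Apply Lemma 3(i) twice. Every set of positive $P$-measure then has a subset of positive measure on which $L=e^{\ell}$ and $2-L=e^{\ell'}$, with $\ell,\ell'$ affine. By analyticity $e^\ell+e^{\ell'}=2$ everywhere, so $\ell$ is constant. Hence $L$ takes countably many values $P$-a.e. Lemma 3(ii) now gives Condition Q on the cube for this pair, a contradiction.

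We may thus assume that $L$ is not compressible. Put $a=3/2$ and $\beta=1/\|L\|_a<1$. By Lemma 2, $\beta^kr_a(L)<1$. For $c>a$ we have $r_c(L)^c\le(4/3)^{k(c-a)}r_a(L)^a$. We can therefore fix
$$a<b<c<2\qquad\text{with}\qquad r:=\beta^kr_c(L)<1.$$

*Step 2: the model.* There are three modes: null, idle and burst. Null is absorbing. Idle moves to burst with probability $\zeta<\beta$, and otherwise stays. Burst stays with probability $\beta$, and otherwise returns to idle.

At each step a fresh label selects $g_1$ or $g_2$. The label is fair in the null and idle modes, and has probabilities $(2/3,1/3)$ in the burst mode. This gives six states. The observation density is $Lp$ during bursts and $p$ otherwise.

Start in null or idle with equal probability. Let $\rho$ indicate that the mode is not null, so $\theta=\rho(X_t)$ is constant in time. Put $J=\lceil\zeta^{-b}\rceil$ and $T=kJ$, and let $\zeta\to0$.

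*Step 3: the filter learns $\theta$ by time $T$.* Let $\Lambda(s)=\log\int L^sp$, $\gamma=\Lambda'(a)$ and $I=\gamma+\log\beta=\Lambda'(a)-\Lambda(a)/a$. Strict convexity gives $I>0$. Since $b>a$, we can choose $\kappa$ with
$$1+\kappa(a-1)<b<\kappa a.$$
Divide time into segments of length $l=\lceil\kappa I^{-1}\log(1/\zeta)\rceil$. There are $\zeta^{-b+o(1)}$ of them before $T$. Call a segment a *hit* if the product of $L(Y_s)$ over it is at least $e^{\gamma l}$.

If $\theta=0$, Cramér's theorem gives each segment the hit probability
$$e^{-l(a\gamma-\Lambda(a))+o(l)}=\zeta^{\kappa a+o(1)}.$$
So with probability tending to one there is no hit.

If $\theta=1$, then whatever the past, a segment lies wholly in the burst mode with probability at least $\zeta\beta^l$. Its conditional hit probability is therefore at least
$$\zeta\beta^le^{\gamma l}\zeta^{\kappa a+o(1)}=\zeta^{1+\kappa(a-1)+o(1)}.$$
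So with probability tending to one there is a hit. Hence $\mathbf E\operatorname{Var}(\theta\mid Y_{1:T})\to0$.

*Step 4: the network does not.* Work under $\theta=0$, where the observations are i.i.d. with density $p$. The likelihood ratio for $\theta=1$ after $t$ observations is
$$(1,0)\,\mathsf M(Y_1)\cdots\mathsf M(Y_t)\binom11,\qquad \mathsf M(y)=\begin{pmatrix}1-\zeta&\zeta L(y)\\1-\beta&\beta L(y)\end{pmatrix}.$$
Let $(u_j,v_j)=\mathbf E[(1,0)\mathsf M(Y_1)\cdots\mathsf M(Y_{jk})\mid\mathcal F_j]$. Then $R_j=u_j+v_j$ is the likelihood ratio on $\mathcal F_j$, and is a martingale with $R_0=1$.

The product over block $j$ has bounded entries. Up to a uniform $O(\zeta)$, its first row is $(1,0)$ and its lower right entry is $\beta^kL_j^\otimes$. By (4.9),
$$v_j\le\beta^k\,\mathbf E[L_j^\otimes\mid\mathcal F_j]\,v_{j-1}+C\zeta R_{j-1},\qquad |R_j-R_{j-1}|\le C(\zeta R_{j-1}+v_{j-1}).$$
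Here and below, constants $C$ do not depend on $\zeta$ or on the network.

By (4.10), $\|v_j\|_c\le r\|v_{j-1}\|_c+C\zeta\|R_{j-1}\|_c$. Since $v_0=0$ and $\|R_j\|_c$ is nondecreasing, we obtain
$$\|R_j-R_{j-1}\|_c\le C\zeta\|R_J\|_c,\qquad j\le J.$$
Martingale differences satisfy $\mathbf E|\sum_j\xi_j|^c\le2\sum_j\mathbf E|\xi_j|^c$ for $1\le c\le2$ (von Bahr and Esseen, 1965). As $b<c$, this gives
$$\|R_J-1\|_c\le CJ^{1/c}\zeta\|R_J\|_c\le o(1)\,\big(1+\|R_J-1\|_c\big).$$
So $\|R_J-1\|_c\to0$, and the two laws of $\mathbf s_T$ merge in total variation. Under the original prior, $\mathbf E\operatorname{Var}(\theta\mid\mathbf s_T)\to1/4$, uniformly over networks with at most $N$ units.

*Step 5: conclusion.* By orthogonality,
$$\mathbf E|\pi_T(\rho)-\widehat\rho_T|^2\ge\mathbf E\operatorname{Var}(\rho(X_T)\mid\mathbf s_T)-\mathbf E\operatorname{Var}(\rho(X_T)\mid Y_{1:T}).$$
Fix $\zeta$ so that the infimum of the right side over these networks exceeds $\epsilon^2$. Each term is an infimum of expected losses in $[0,1]$, so it is Lipschitz in the law of $(X_T,Y_{1:T})$ for total variation. Mixing $\mathsf K$ with the uniform transition matrix, with weight sufficiently small compared with $1/T$, makes it positive and preserves the bound. ∎

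### 4.5 Discussion

**Practical consequences**: For finite models, slow mixing, reducibility and adaptive control cost nothing in representation size. All approximation takes place in the output map, so the same recurrent part serves every accuracy and every statistic.

For additive noise $Y_t=h(X_t)+W_t$, log-concave noise always satisfies Condition S, because convex supports with disjoint interiors are separated by a hyperplane. Noise that is uniform on a polytope satisfies Condition Q. Gaussian noise violates Condition Q on every cube whenever $h$ is nonconstant. Thus every finite-state filter in Gaussian noise is approximable, but no single size serves all six-state signals. Although a fixed network computes the filter for finely quantised observations, quantising can discard what the true filter learns over long times.

**Limitations**: The results concern representation and give no training guarantee. Theorem 1 uses exact arithmetic, and Section 5 shows that no deterministic finite-precision recursion can match it. In Theorem 2(b), the values of the weights depend on the signal and may be large. Theorem 2(c) gives no rate of growth. For unbounded supports, we leave open the case in which a condition holds on every cube but fails on $\mathbb R^d$.

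**Extensions**: The whole posterior vector is obtained from Theorem 1 with $n$ output maps, at size $O(M+n\log(n/\epsilon))$. The lower bounds in Theorem 2 concern the information in the hidden state. They therefore hold for any measurable, time-dependent output map.

## 5 EXAMPLES

**A square and a disc.** Take the four-state signal from the proof of Theorem 2(d), with $d=2$. Let $g_+$ be uniform on $\{\|y\|<1\}$ and $g_-$ uniform on $\{1<\|y\|<2\}$. For any norm, the filter is the one-dimensional recursion $Z_t=Z_{t-1}\operatorname{sign}(1-\|Y_t\|)$, which never forgets.

For the maximum norm, put $\phi_t=1-\|Y_t\|_\infty$ and $e_0=1$, and run
$$e_t=\tfrac12\big(|2e_{t-1}+\phi_t|-|2e_{t-1}-\phi_t|\big).$$
This is the min-sum rule of parity-check decoding with a gain of two. We have $\operatorname{sign}e_t=Z_t$ and $|e_t|=\min\{2|e_{t-1}|,|\phi_t|\}$. For $h\le1$, $\mathbf P(|\phi_t|<h)\le4h/3$, and so $\mathbf P(|e_t|<h)\le8h/3$. The output $\min\{1,\sigma(e_t/h)\}$ has mean-square error at most $8h/3$ at all times.

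For the Euclidean norm, every arrangement has a cell that meets the unit circle, and both densities charge that cell. By Theorem 2(d), every RNN is asymptotically no better than a constant guess. The signal mixes in two steps and the observations are bounded and i.i.d. The sufficiency of exponential ergodicity suggested by Bishop and Bonilla (2023) therefore fails when densities may vanish.

**Finite precision.** Take a controlled signal $(Z,A)\in\{0,1\}^2$ with uninformative observations. The control *wait* sets $A=0$ with probability $1/2$. The control *set $z$* puts $Z=z$ if $A=1$, and then resets $A=1$. Following the comparison device of Freivalds (1981), repeat the word
$$\text{wait}^{\,i}\ \ \text{set }1\ \ \text{wait}^{\,j}\ \ \text{set }0.$$
Then $\mathbf P(Z=1)$ converges to $\alpha(1-\beta)/(\alpha+\beta-\alpha\beta)$, where $\alpha=2^{-i}$ and $\beta=2^{-j}$. As $p\to\infty$, this limit tends to $1$ for $(i,j)=(p,2p)$ and to $0$ for $(i,j)=(2p,p)$.

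A time-invariant deterministic machine with $s$ states cannot distinguish $p$ waits from $2p$ waits when $s!$ divides $p$. Its worst-case error over policies and times is thus at least $1/2$. By Theorem 1, an RNN of size $O(\log(1/\epsilon))$ has error at most $\epsilon$ on every control sequence.

## 6 CONCLUSION

A ReLU recurrent network can propagate the posterior of any finite model exactly, at the cost of the forward algorithm and under any policy. For observation densities, two polyhedral conditions on the sensor take the place of filter stability. Among bounded, compactly supported sensors they give three classes: those with a size bound independent of the dynamics, those for which approximation is always possible but has no such bound, and those for which some rapidly mixing signal defeats every network.
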